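\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\snorm}[1]{\|#1\|_{\mathrm{sp}}}
\newcommand{\tnorm}[1]{\|#1\|_{\mathrm{tr}}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\gap}{\mathrm{gap}}

\title{Learning a Union of Subspaces with Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single subspace can be learned from two attributes of each example. We ask how many attributes are needed to learn a union of $K$ subspaces of dimension $k$ in $\R^d$, to within $\epsilon$ of the optimal expected squared distance, under an arbitrary distribution on the unit ball. We show that $O(\log K/\epsilon^2)$ attributes suffice for all $k$ and $d$. For $K\ge\epsilon^{-9}$ this is optimal up to a universal constant: with fewer attributes, no number of examples is enough. If the optimal loss is at most $\beta$, where $\beta\ge\epsilon$, the answer becomes $\Theta(\beta\log K/\epsilon^2)$. The same quantity governs the price of partial information. The sample complexity grows as $(d/r)^{\Theta(\beta\log K/\epsilon^2)}$ when $r$ attributes are revealed at random, and only linearly in $d/r$ when the learner chooses them.
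\end{abstract}

\section{Introduction}

Data arising in motion segmentation, face clustering and sparse coding is described better by several subspaces than by one \citep{vidal}. Such data is often incomplete, because entries are lost or because each measurement has a cost. For a single subspace, \citet{gonen} showed that very little of each example has to be seen. One attribute is not enough, but two suffice for every rank, accuracy and distribution. Their argument relies on the loss being a quadratic function of the example, which is no longer true for a union of subspaces. In this paper we determine what replaces the number two.

Let $P$ be an unknown distribution on the Euclidean unit ball of $\R^d$, and let $K\ge2$. A hypothesis is a tuple $h=(\Pi_1,\ldots,\Pi_K)$ of orthogonal projections of rank $k$. Its loss is
\[
L(h)=\E_{x\sim P}[\ell_h(x)],\qquad \ell_h(x)=\min_{j\in[K]}\|x-\Pi_jx\|^2 ,
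\]
and we write $L^\star=\min_hL(h)$. Fix $0<\epsilon\le\beta\le1$. A learner is \emph{successful} if its output satisfies $\E L(\hat h)\le L^\star+\epsilon$ for every $P$ with $L^\star\le\beta$. When $\beta=1$ there is no assumption on $P$.

The examples are drawn independently from $P$ and observed in one of the two models of \citet{gonen}. In the \emph{passive} setting, each attribute is revealed independently with probability $r/d$. In the \emph{active} setting, the learner selects at most $r$ attributes of each example, possibly at random and based on earlier observations. We denote by $m_p$ and $m_a$ the smallest number of examples used by a successful learner in the two settings. The \emph{attribute complexity} $r^\star(K,\epsilon,\beta)$ is the smallest $r$ such that $m_a<\infty$ for all $k$ and $d$. Logarithms are natural unless a base is shown.

\subsection{Our Contribution}

Suppose that $r\le k$. Then any $r$ observed values are consistent with every generic $k$-dimensional subspace, so the learner cannot test which subspace an example belongs to. Our main result shows that it can nevertheless find a near-optimal union.

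\begin{theorem}\label{thm:main}
For all $K\ge2$ and $0<\epsilon\le\beta\le1$ we have $r^\star(K,\epsilon,\beta)\le2\lceil64\beta\log K/\epsilon^2\rceil$. If $\epsilon\le1/80$ and $K\ge\epsilon^{-9}$, then, with universal constants,
\[
r^\star(K,\epsilon,\beta)=\Theta\left(\frac{\beta\log K}{\epsilon^2}\right).
\]
\end{theorem}

For the upper bound, we replace the minimum in $\ell_h$ by a matrix soft minimum on a tensor power of the space. This gives a polynomial approximation whose degree depends on neither $k$ nor $d$. For the lower bound, we construct two distributions that have exactly the same marginals on all small sets of attributes but no common near-optimal hypothesis.

The rate in Theorem~\ref{thm:main} is familiar as the number of tosses needed to find the best of $K$ coins. This analogy does not prove the lower bound, because a learner with unlimited examples need not make a correct decision on any one of them. In fact, the analogy gives the wrong answer when $K$ is fixed.

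\begin{theorem}\label{thm:fixed}
For every fixed $K\ge2$ we have $r^\star(K,\epsilon,1)=\Theta_K(1/\epsilon)$ as $\epsilon\to0$.
\end{theorem}

Thus some condition relating $K$ to $\epsilon$ is necessary in Theorem~\ref{thm:main}. We also see that a single subspace is the only case in which a fixed number of attributes serves all accuracies.

We next turn to the number of examples. Fix $K,\epsilon,\beta$ in the range of Theorem~\ref{thm:main}, let $k$ be large, and let $r$ be above the threshold. Up to factors polynomial in $k$, we show that
\[
m_p=(d/r)^{\Theta(\beta\log K/\epsilon^2)},
\qquad
m_a=d/r+(k/r)^{\Theta(\beta\log K/\epsilon^2)} .
\]
The precise statements are Theorems~\ref{thm:passive}, \ref{thm:passiveLower}, \ref{thm:active} and~\ref{thm:activeLower}. For one subspace the passive price is quadratic in $d/r$. For a union its exponent is of the order of the attribute complexity, while the active price is linear in $d/r$ at every accuracy.

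Our results concern information rather than running time. The algorithms search over a net, whose size is independent of $d$ but exponential in the other parameters.

\subsection{Related Work}

The closest work is that of \citet{gonen}. For $K=1$ they prove that the passive sample complexity is $\Theta((d/r)^2k/\epsilon^2)$. They obtain a linear active price when $\epsilon$ is small, and ask whether this is possible at every accuracy. Learning from few attributes goes back to \citet{bendavid}, and was developed for linear prediction by \citet{cesa} and \citet{hazan}. \citet{bullins} showed that some non-quadratic losses of linear predictors cannot be learned to arbitrary precision from limited observations.

Work on subspace clustering with missing data aims at exact recovery under structural assumptions. \citet{eriksson} use order $k\log^2d$ entries per example for incoherent subspaces. \citet{pimentel} show that $k+1$ entries suffice for generic noiseless data, and the quadratic lifting of \citet{ongie} uses about $k\sqrt K$ entries. See also \citet{tsakiris}, and \citet{even} for Gaussian mixtures. Our guarantee is on the excess loss. It allows arbitrary noise and arbitrary subspaces, and the number of entries does not grow with $k$.

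We use several ideas from other areas. The fact that the largest of $K$ quadratic forms can be tested on about $\log K/\epsilon^2$ tensor copies, in any dimension, comes from the quantum OR bound \citep{harrow,aaronson}. Lemma~\ref{lem:softmin} is a self-contained version with the relative error that we need. \citet{li} learn mixtures of discrete distributions from a few draws per constituent. They too reduce the dimension using second moments and apply Jackson's theorem, and they discuss the $1/\epsilon$ threshold for one-dimensional mixtures. Theorem~\ref{thm:fixed} follows that line. Our main lower bound uses the symmetrization argument behind the approximate degree of OR \citep{nisan}, interpolation at perfect squares as in \citet{spalek}, and signed mixtures of product distributions \citep{kerns}. Lemma~\ref{lem:columns} adapts the column sampling argument of \citet{frieze}.

\section{The Passive Setting}

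We first describe an algorithm that will be used in both settings. We then analyze it and prove that its exponent is optimal up to a constant factor. We write $\ip{A,B}=\tr(A^\top B)$ and $C=\E[xx^\top]$, and we let $\Pi_V$ be the projection onto a subspace $V$. The spectral, Frobenius and trace norms are $\snorm{\cdot}$, $\|\cdot\|_F$ and $\tnorm{\cdot}$. The parameters of the algorithm are
\begin{equation}\label{eq:params}
n=\left\lceil\frac{64\beta\log K}{\epsilon^2}\right\rceil,\qquad
\eta=\frac{\epsilon}{8\beta},\qquad
\delta=\frac{\epsilon^2}{1024Kk},\qquad
s=\left\lceil\frac2\delta\right\rceil .
\end{equation}
Note that $\eta\le1/8$ and $\log K/(\eta n)\le\epsilon/8$.

\subsection{Partially Observed Soft Minimum (POSM)}

For a vector $y$ with $\|y\|\le1$, let $\rho(y)=yy^\top\oplus(1-\|y\|^2)$. This block diagonal matrix is positive semidefinite, has trace one, and is quadratic in $y$. Given symmetric matrices $B_1,\ldots,B_K$, put $\bar B_j=B_j\oplus0$ and
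\begin{equation}\label{eq:M}
M=-\frac1{\eta n}\log\Bigg(\frac1K\sum_{j=1}^K\big(e^{-\eta\bar B_j}\big)^{\otimes n}\Bigg).
\end{equation}
The function $y\mapsto\ip{M,\rho(y)^{\otimes n}}$ is a polynomial of degree at most $2n$.

\begin{lemma}\label{lem:softmin}
If $0\preceq B_j\preceq I$ for all $j$, then $0\preceq M\preceq I$. Moreover, if $\|y\|\le1$ and $\ell=\min_jy^\top B_jy$, then
\[
(1-\eta/2)\,\ell\le\ip{M,\rho(y)^{\otimes n}}\le\ell+\frac{\log K}{\eta n}.
\]
\end{lemma}

\begin{proof}
Let $S$ be the matrix inside the logarithm in \eqref{eq:M}, and write $\rho=\rho(y)$. The first claim follows from $e^{-\eta n}I\preceq S\preceq I$.

For every $j$ we have $S\succeq K^{-1}(e^{-\eta\bar B_j})^{\otimes n}$. The logarithm is operator monotone \citep[Chapter V]{bhatia}, so
\[
\log S\succeq-(\log K)I-\eta\sum_{l=1}^nI^{\otimes(l-1)}\otimes\bar B_j\otimes I^{\otimes(n-l)} .
\]
Taking the inner product with $\rho^{\otimes n}$ and choosing the best $j$ gives the upper bound.

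For the lower bound, apply Jensen's inequality in an eigenbasis of $S$, and then the inequality $e^{-\eta u}\le1-(\eta-\eta^2/2)u$, valid for $u\in[0,1]$:
\[
\ip{\log S,\rho^{\otimes n}}\le\log\ip{S,\rho^{\otimes n}}
\le n\log\max_j\ip{e^{-\eta\bar B_j},\rho}\le-n\eta(1-\eta/2)\,\ell . \qedhere
\]
\end{proof}

To estimate this polynomial we split an observation into independent parts. Let $V$ be a subspace, with an orthonormal basis given by the columns of $U$. We call $\hat y_1,\ldots,\hat y_{2n}$ \emph{views for $V$ with bound $v$}, where $v\ge1$, if conditionally on $x$ they are independent, have mean $U^\top x$, and satisfy $\E\|\hat y_l\|^2\le v$.

POSM (Algorithm~\ref{alg:posm}) starts from a subspace $V_0$, which is $\R^d$ in the passive setting. It first learns a single subspace $V\subseteq V_0$ of dimension at most $s$, essentially by the POPCA algorithm of \citet{gonen}. It then minimizes an estimate of the soft minimum of the projected data. For a hypothesis $h$, we let $M_h$ be the matrix \eqref{eq:M} with $B_j=I-U^\top\Pi_jU$.

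\begin{algorithm}[ht]
\caption{POSM}\label{alg:posm}
\begin{algorithmic}
\STATE \textbf{Input:} a subspace $V_0$, sample sizes $m_1,m_2$
\STATE using views for $V_0$, let $\hat C$ be the average of $\frac12(\hat y_1\hat y_2^\top+\hat y_2\hat y_1^\top)$ over $m_1$ examples
\STATE let $V\subseteq V_0$ correspond to the $s$ leading eigenvectors of $\hat C$ (take $V=V_0$ if $\dim V_0\le s$)
\STATE let $U$ be an orthonormal basis matrix of $V$
\STATE let $\mathcal N$ be a smallest $\frac{\epsilon}{16}$-net of the hypotheses in the pseudometric $\max_j\snorm{U^\top(\Pi_j-\Pi_j')U}$
\FOR{each of $m_2$ fresh examples}
\STATE obtain views $\hat y_1,\ldots,\hat y_{2n}$ for $V$
\STATE set $\hat\rho_l=\hat y_{2l-1}\hat y_{2l}^\top\oplus(1-\ip{\hat y_{2l-1},\hat y_{2l}})$ for $l\in[n]$
\STATE record $Z_h=\ip{M_h,\hat\rho_1\otimes\cdots\otimes\hat\rho_n}$ for every $h\in\mathcal N$
\ENDFOR
\STATE return the $h\in\mathcal N$ with the smallest median-of-means estimate of $\E Z_h$
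\end{algorithmic}
\end{algorithm}

\subsection{Analysis of POSM}

The following lemma does not depend on how the views are produced. Define
\[
\tau(V_0)=\snorm{(I-\Pi_{V_0})C(I-\Pi_{V_0})}.
\]

\begin{lemma}\label{lem:posm}
Suppose that one example can provide views for $V_0$ with bound $v_0$, or views with bound $v$ for any given subspace of dimension at most $s$. Take $m_1=\lceil(4v_0/\delta)^2\rceil$ and a suitable $m_2=(Kk/\epsilon)^{O(1)}(3v)^{2n}$. If $L^\star\le\beta$, then
\[
\E L(\hat h)\le L^\star+\frac{13\epsilon}{16}+6\sqrt{Kk\,\tau(V_0)} .
\]
\end{lemma}

\begin{proof}
We first bound the effect of projecting the data. Write $g_h(z)=\max_j\|\Pi_jz\|^2$, so that $\ell_h(z)=\|z\|^2-g_h(z)$. For a random vector $z$ in the unit ball and a projection $\Pi$,
\begin{equation}\label{eq:project}
\E|g_h(z)-g_h(\Pi z)|\le2\Big(\sum_j\E\|\Pi_j(I-\Pi)z\|^2\Big)^{1/2}
\le2\sqrt{Kk\,\snorm{(I-\Pi)\E[zz^\top](I-\Pi)}} .
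\end{equation}
Let $C_0$ be the second moment matrix of $\Pi_{V_0}x$, regarded as an operator on $V_0$. Then $\E\|\hat C-C_0\|_F\le v_0/\sqrt{m_1}\le\delta/4$. By Weyl's inequality and $\tr\,C_0\le1$, every unit vector $u\in V_0$ orthogonal to $V$ satisfies
\[
u^\top C_0u\le\lambda_{s+1}(\hat C)+\|\hat C-C_0\|_F\le1/s+2\|\hat C-C_0\|_F .
\]
The right-hand side has expectation at most $\delta$. Define $D=\sup_h|\E_xg_h(x)-\E_xg_h(\Pi_Vx)|$. Applying \eqref{eq:project} to $(x,\Pi_{V_0})$ and to $(\Pi_{V_0}x,\Pi_V)$ gives
\begin{equation}\label{eq:D}
\E D\le2\sqrt{Kk\,\tau(V_0)}+2\sqrt{Kk\delta}=2\sqrt{Kk\,\tau(V_0)}+\epsilon/16 .
\end{equation}

Now condition on $V$. Given $x$, the matrices $\hat\rho_l$ are independent with mean $\rho(U^\top x)$. Hence $Z_h$ is an unbiased estimate of $F(h)=\E_x\ip{M_h,\rho(U^\top x)^{\otimes n}}$. Since $\snorm{M_h}\le1$,
\[
|Z_h|\le\prod_{l=1}^n\tnorm{\hat\rho_l}\le\prod_{l=1}^n\big(1+2\|\hat y_{2l-1}\|\,\|\hat y_{2l}\|\big),
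\]
and therefore $\E Z_h^2\le(1+2v)^{2n}\le(3v)^{2n}$. The volume bound gives $|\mathcal N|\le(48/\epsilon)^{Ks^2}$. Split the examples into $O(\log(8|\mathcal N|/\epsilon))$ batches of size $O((3v)^{2n}/\epsilon^2)$. By the inequalities of Chebyshev and Hoeffding, with probability at least $1-\epsilon/8$ the median of the batch means is within $\epsilon/32$ of $F(h)$ for all $h\in\mathcal N$.

Assume this event. Let $L_V(h)=\E_x\ell_h(\Pi_Vx)$, let $h^\star$ minimize $L$, and let $h'\in\mathcal N$ be closest to $h^\star$. By Lemma~\ref{lem:softmin},
\[
(1-\eta/2)L_V(\hat h)\le F(\hat h)\le F(h')+\epsilon/16\le L_V(h^\star)+\epsilon/4 .
\]
For every $h$, the loss $L(h)$ is within $D$ of $L_V(h)+\E_x\|x-\Pi_Vx\|^2$. In particular $L_V(h^\star)\le\beta+D$. Using $(1-\eta/2)^{-1}\le1+\eta$, we obtain
\[
L(\hat h)-L^\star\le2D+\eta(\beta+D)+(1+\eta)\epsilon/4\le3D+\epsilon/2 .
\]
The complementary event contributes at most $\epsilon/8$ to the expected excess loss. The lemma now follows from \eqref{eq:D}.
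\end{proof}

\begin{theorem}\label{thm:passive}
For every $1\le r\le d$ we have $m_p\le(Kk/\epsilon)^{O(1)}\,(6nd/r)^{2n}$.
\end{theorem}

\begin{proof}
Define $p$ by $1-(1-p)^{2n}=r/d$, so that $p\ge r/(2nd)$. For each observed attribute, draw $2n$ Bernoulli$(p)$ bits conditioned on not all being zero. For each unobserved attribute, set all $2n$ bits to zero. Unconditionally, all these bits are independent Bernoulli$(p)$ variables. They form $2n$ masks, each contained in the observed set. Let $x^{(l)}$ be $x$ with the entries outside mask $l$ set to zero. The vectors $U^\top x^{(l)}/p$ are views with bound $2nd/r$, for any $U$. Apply Lemma~\ref{lem:posm} with $V_0=\R^d$.
\end{proof}

\subsection{Optimality of POSM}

Our lower bounds come from an auxiliary problem about distributions on a finite set $\Omega$. Let $p_0$ be the uniform distribution on $\Omega$, and let $b\in(0,1/2]$ be such that $b|\Omega|$ is an integer. A vector $a\in[0,1]^\Omega$ is \emph{feasible} if $\ip{a,p_0}\ge b$. For a finitely supported nonnegative measure $\mu$ on the probability vectors $p\in\R^\Omega$, define
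\[
\cost_\mu(a_1,\ldots,a_K)=\int\min_j\ip{a_j,p}\,d\mu(p),
\]
and let $\opt(\mu)$ be its minimum over feasible vectors. The cost is monotone and concave. Hence the minimum is attained when each $a_j$ is the indicator of a set of size $b|\Omega|$. Put
\[
\gap(\mu_1,\mu_2)=\opt(\mu_1+\mu_2)-\opt(\mu_1)-\opt(\mu_2).
\]
For possibly signed measures, write $\mu_1\equiv_R\mu_2$ if $\int p^{\otimes R}d\mu_1=\int p^{\otimes R}d\mu_2$. Two probability measures form an \emph{$R$-hard pair} if
\[
\mu_1\equiv_R\mu_2,\qquad\gap(\mu_1,\mu_2)\ge8\epsilon,\qquad\opt(\mu_1),\,\opt(\mu_2)\le\beta/2 .
\]

\begin{lemma}\label{lem:pair}
Let $\epsilon\le1/80$ and $K\ge\epsilon^{-9}$. There is an $R$-hard pair with
\[
R+1\ge\frac{\beta\log K}{128000\,\epsilon^2}\qquad\text{and}\qquad|\Omega|=K^{O(\epsilon^{-5})}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:pair}, and its idea is as follows. A point of $\Omega$ encodes one toss of each of $2K$ coins. One coin has its bias shifted by order $\epsilon$. Under $\mu_1$ it is a random coin from the first half, and under $\mu_2$ a random coin from the second half. After $R$ draws the two cases are close but not identical, so unlimited examples would tell them apart. We cancel the difference exactly by adding a small mass of other distributions, chiefly ones in which many coins are shifted.

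The next lemma turns a hard pair into a lower bound in both settings.

\begin{lemma}\label{lem:reduction}
Suppose that there is an $R$-hard pair on $\Omega$. Let $H=\lceil12K/\epsilon^2\rceil$ and $k_0=H|\Omega|\lceil4/\epsilon\rceil$. If $k\ge k_0$ and $d\ge2k$, then
\[
m_p\ge\frac12\Big(\frac d{k_0r}\Big)^{R+1}\qquad\text{and}\qquad m_a\ge\frac12\Big(\frac k{k_0r}\Big)^{R+1}.
\]
If in addition $r\le R$, then $m_a=\infty$.
\end{lemma}

\begin{proof}
Let $Q=\lfloor k/((1-b)H|\Omega|)\rfloor$ and $d_0=HQ|\Omega|$. Then $Q\ge\max\{4/\epsilon,\,k/k_0\}$ and $d_0\le2k\le d$. Index the first $d_0$ coordinates by triples $(l,q,\omega)\in[H]\times[Q]\times\Omega$. For $g\in\{1,2\}$, define $P_g$ as follows. Draw $p\sim\mu_g$. Independently for each block $l\in[H]$, draw $\omega_l\sim p$, a uniform $q_l\in[Q]$ and a uniform sign $z_l$. With $i_l=(l,q_l,\omega_l)$, output the unit vector
\[
x=H^{-1/2}\sum_{l=1}^Hz_l\,e_{i_l}.
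\]

\emph{No hypothesis is good for both distributions.} Associate with a rank-$k$ projection $\Pi$ its profile
\[
a(\omega)=1-\frac1{HQ}\sum_{l,q}\Pi_{(l,q,\omega),(l,q,\omega)}\in[0,1].
\]
We have
\[
\|x-\Pi x\|^2=1-\frac1H\sum_l\Pi_{i_li_l}-\frac1H\sum_{l\ne l'}z_lz_{l'}\Pi_{i_li_{l'}} .
\]
Given $p$, the mean of this quantity is $\ip{a,p}$, and the two random terms are uncorrelated. The first has variance at most $1/(4H)$. The second has variance $2H^{-2}\sum_{l\ne l'}\E\,\Pi_{i_li_{l'}}^2\le2/H$, because the rows of $\Pi$ have norm at most one. Consequently, if $h$ has profiles $a_1,\ldots,a_K$, its loss $L_g(h)$ under $P_g$ satisfies
\begin{equation}\label{eq:profile}
|L_g(h)-\cost_{\mu_g}(a_1,\ldots,a_K)|\le\sqrt{3K/H}\le\epsilon/2 .
\end{equation}

Let $S\subseteq\Omega$ have size $b|\Omega|$. There are $(1-b)d_0\le k$ coordinates with $\omega\notin S$, and any $k$-dimensional subspace containing them has profile at most $\mathbf 1_S$. Thus $L_g^\star\le\opt(\mu_g)+\epsilon/2\le\beta$.

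Conversely, every profile satisfies $\ip{a,p_0}\ge1-k/d_0\ge b-1/Q$. Since $b\le1/2$, the vector $a+\frac2Q(\mathbf 1-a)$ is feasible, and its entries differ from those of $a$ by at most $\epsilon/2$. Together with \eqref{eq:profile}, this gives $L_1(h)+L_2(h)\ge\opt(\mu_1+\mu_2)-2\epsilon$. Hence, for every $h$,
\[
(L_1(h)-L_1^\star)+(L_2(h)-L_2^\star)\ge\gap(\mu_1,\mu_2)-3\epsilon\ge5\epsilon .
\]
Suppose that the runs of a learner on $P_1$ and $P_2$ can be coupled to agree with probability at least $1/2$. Then its two expected excess losses sum to at least $5\epsilon/2$, so it is not successful.

\emph{The observations are hard to distinguish.} Fix the set of observed attributes of one example, and condition on $q_1,\ldots,q_H$. Say that block $l$ is \emph{touched} if some attribute of the form $(l,q_l,\omega)$ is observed. The observation depends on $\omega_l$ only for touched blocks. If at most $R$ blocks are touched, it has the same law under $P_1$ and $P_2$, since $\mu_1\equiv_R\mu_2$.

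In the passive setting, more than $R$ blocks are touched with probability at most $(H|\Omega|r/d)^{R+1}$. In the active setting this probability is at most $\binom r{R+1}Q^{-(R+1)}$, which is zero for $r\le R$. A union bound over the examples completes the proof.
\end{proof}

Combining the two lemmas shows that the exponent in Theorem~\ref{thm:passive} has the right order.

\begin{theorem}\label{thm:passiveLower}
Let $\epsilon\le1/80$ and $K\ge\epsilon^{-9}$. There are $R=\Omega(\beta\log K/\epsilon^2)$ and $k_0=K^{O(\epsilon^{-5})}$ such that $m_p\ge\frac12(d/(k_0r))^{R+1}$ whenever $k\ge k_0$ and $d\ge2k$.
\end{theorem}

\section{The Active Setting}

A learner that knows a low-dimensional subspace can choose attributes so that the bound on its views does not involve $d$. It therefore suffices to find a good starting subspace $V_0$ at a cost linear in $d/r$.

\subsection{Active POSM}

We take $V_0$ to be the span of rough estimates of a few columns of $C$. Column $i$ is selected with probability proportional to $C_{ii}$. This is done by rejection sampling, so the diagonal of $C$ never has to be estimated. Algorithm~\ref{alg:active} reads at most $r$ attributes of each example.

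\begin{algorithm}[ht]
\caption{Active POSM}\label{alg:active}
\begin{algorithmic}
\STATE \textbf{Input:} $r\ge2n$
\STATE partition $[d]$ into $G=\lceil d/(r-1)\rceil$ groups of size at most $r-1$
\FOR{each of $T=\lceil2/\delta^3\rceil$ rounds}
\REPEAT
\STATE read a uniformly random group in a fresh example $x$
\STATE select index $i$ of this group with probability $x_i^2$, and no index with the remaining probability
\UNTIL{an index is selected or $G$ attempts have been made}
\STATE set $\hat c=0\in\R^d$
\IF{an index $i$ was selected}
\STATE for each group, read it and attribute $i$ in a fresh example $x$, and set $\hat c_j=x_ix_j$ for all $j$ in the group
\ENDIF
\ENDFOR
\STATE let $V_0$ be the span of the $T$ vectors $\hat c$, and run POSM from $V_0$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Active POSM}

\begin{lemma}\label{lem:columns}
The construction of $V_0$ uses at most $4T\lceil d/r\rceil$ examples, and $\E\,\tau(V_0)\le\delta$.
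\end{lemma}

\begin{proof}
A round uses at most $2G\le4\lceil d/r\rceil$ examples. One attempt selects $i$ with probability $C_{ii}/G$. A round therefore selects $i$ with probability $\alpha C_{ii}$, where
\[
\alpha=\frac1G\sum_{l=0}^{G-1}\Big(1-\frac{\tr\,C}G\Big)^l\ge\frac1G\sum_{l=0}^{G-1}\Big(1-\frac lG\Big)\ge\frac12 .
\]
Given $i$, we have $\E\hat c=Ce_i$ and $\E\|\hat c\|^2=\E[x_i^2\|x\|^2]\le C_{ii}$.

For the analysis only, let $Y=\hat c\,(C^{1/2}e_i)^\top/(\alpha C_{ii})$, with $Y=0$ if no index is selected. Since $C_{ii}=0$ implies $Ce_i=0$,
\[
\E Y=\sum_iCe_ie_i^\top C^{1/2}=C^{3/2},\qquad\E\|Y\|_F^2\le\sum_i\frac{C_{ii}}\alpha\le2 .
\]
The average $\bar Y$ over the $T$ rounds has all its columns in $V_0$. For a unit vector $u\perp V_0$, Jensen's inequality gives
\[
(u^\top Cu)^3\le u^\top C^3u=\|u^\top(C^{3/2}-\bar Y)\|^2\le\|C^{3/2}-\bar Y\|_F^2 .
\]
Hence $\E\,\tau(V_0)^3\le2/T\le\delta^3$.
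\end{proof}

\begin{theorem}\label{thm:active}
Let $n$ and $s=O(Kk/\epsilon^2)$ be as in \eqref{eq:params}. For every $r\ge2n$,
\[
m_a\le(Kk/\epsilon)^{O(1)}\left[\Big\lceil\frac dr\Big\rceil+\Big(3+\frac{12ns}r\Big)^{2n}\right].
\]
\end{theorem}

\begin{proof}
Let $U$ have $s'\ge1$ orthonormal columns, and let $u_1,\ldots,u_d$ be its rows. Choose $i$ with probability $\|u_i\|^2/s'$, read $x_i$, and form $s'x_iu_i/\|u_i\|^2$. This vector has mean $U^\top x$ and second moment at most $s'$. Averaging $\lfloor r/(2n)\rfloor\ge r/(4n)$ independent copies for each view gives views with bound $1+4ns'/r$. For the zero subspace no observations are needed.

We may therefore apply Lemma~\ref{lem:posm} with $v_0=1+2T$ and $v=1+4ns/r$. By Lemma~\ref{lem:columns}, the expected excess loss is at most $13\epsilon/16+6\sqrt{Kk\delta}=\epsilon$.
\end{proof}

\subsection{Optimality of Active POSM}

The condition on $r$ and both terms in Theorem~\ref{thm:active} are needed.

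\begin{theorem}\label{thm:activeLower}
Under the assumptions of Theorem~\ref{thm:passiveLower}, and with the same $R$ and $k_0$, we have $m_a=\infty$ for $r\le R$. If also $d\ge4Kk$, then for every $r$,
\[
m_a\ge\max\left\{\frac d{4r},\ \frac12\Big(\frac k{k_0r}\Big)^{R+1}\right\}.
\]
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:pair} and~\ref{lem:reduction}, only the bound $d/(4r)$ remains. We follow the argument of \citet{gonen}. Let $P$ be concentrated on $e_i$ for a uniformly random $i$, so that $L^\star=0$. Consider a learner that uses at most $d/(4r)$ examples, and fix its random bits. When all answers are zero, it reads a set $S$ of at most $d/4$ attributes and returns some $h$. It returns the same $h$ for every $i\notin S$. Since $\sum_ig_h(e_i)\le Kk\le d/4$, its average loss is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:active} gives $r^\star\le2n$. Lemmas~\ref{lem:pair} and~\ref{lem:reduction} give $r^\star\ge R+1\ge\beta\log K/(128000\epsilon^2)$.
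\end{proof}

The two hard distributions have identical marginals on every set of $R$ attributes. Theorem~\ref{thm:main} therefore remains true if the learner may choose each attribute after seeing the previous attributes of the same example.

\subsection{Comparison between the Two Settings}

Fix $K,\epsilon,\beta$ in the range of Theorem~\ref{thm:main}, together with $k\ge k_0$ and $r\ge2n$, and let $d$ grow. A passive learner needs $d^{\Theta(n)}$ examples, whereas an active learner needs $\Theta(d)$. In the hard instances, both learners must observe $\Omega(n)$ relevant attributes of the same example. The passive learner waits for this to happen among all $d$ attributes. The active learner first finds a relevant subspace from second moments, and afterwards pays a high power only of $k/r$.

\section{Discussion}

We determined the number of attributes needed to learn a union of subspaces without assumptions on the subspaces or the noise. The two-attribute rule for one subspace becomes $\Theta(\beta\log K/\epsilon^2)$, and this is also the order of the exponent in the passive price.

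The upper bounds apply more widely. Their proofs are unchanged if the learner competes with any subclass of $K$-tuples of subspaces of dimension at most $k$. For example, a dictionary with $N$ atoms and sparsity $k$ defines $K=\binom Nk$ subspaces. A near-optimal dictionary can thus be learned from $O(k\log(eN/k)/\epsilon^2)$ attributes per example, with no incoherence assumption and no generative model.

Several cases remain open. The hard instances of Theorem~\ref{thm:main} have rank polynomial in $K$ for fixed $\epsilon$. Appendix~\ref{app:lines} shows that order $\log K$ attributes are needed even for noiseless data and $k=1$. However, we do not know the dependence on $\epsilon$ for small $k$, or when $L^\star$ is exactly zero. We also do not know the optimal dependence on $K$ between the ranges of Theorems~\ref{thm:main} and~\ref{thm:fixed}.

\appendix

\section{Proof of Lemma~\ref{lem:pair}}\label{app:pair}

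\subsection{The Adversarial Distributions}

Let $\gamma=20\epsilon\le1/4$, and let $N\in[2K,4K)$ be a power of two. Since $1/N\le\beta/8$, we can choose a multiple $b$ of $1/N$ with
\[
\gamma+\beta/8\le b\le\gamma+\beta/4\le1/2 .
\]
Set
\[
\theta=\frac\gamma{\sqrt{b(1-b)}},\qquad
R=\left\lfloor\frac{\log K}{20\theta^2}\right\rfloor,\qquad
t=\left\lceil\frac4{\theta^2}\right\rceil,\qquad
\sigma=\left\lceil\frac{100}\epsilon\right\rceil .
\]
We have $4\gamma^2\le\theta^2\le2\gamma^2/b\le\min\{1/2,\,6400\epsilon^2/\beta\}$ and $K\ge80^9>2^{40}$. Hence $R\ge1$, and $R$ satisfies the bound stated in the lemma. Also $t\le1/(200\epsilon^2)$ and $\sigma\le101/\epsilon$, so
\begin{equation}\label{eq:room}
e\sigma^2t^3\le\epsilon^{-8}\le K^{8/9}.
\end{equation}
In particular $\sigma t^2\le K$.

Let $\Omega$ be the set of polynomials of degree less than $2\sigma t^2$ over the field with $N$ elements. Then $|\Omega|=K^{O(\epsilon^{-5})}$, and $b|\Omega|$ is an integer. Fix $2K$ distinct field elements and a subset of the field of size $bN$. Let $S_j\subseteq\Omega$ be the event that the value of the polynomial at the $j$th element lies in this subset. Under $p_0$, each $S_j$ has probability $b$, and any $2\sigma t^2$ of these events are independent.

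The functions $\xi_j=(b-\mathbf 1_{S_j})/\sqrt{b(1-b)}$ have mean zero and are orthonormal in $L^2(p_0)$. Moreover $1+\theta\xi_j\ge1-\gamma/b\ge0$. For $J\subseteq[2K]$ with $|J|\le\sigma t^2$, the formula
\[
p_J(\omega)=p_0(\omega)\prod_{j\in J}\big(1+\theta\xi_j(\omega)\big)
\]
therefore defines a probability vector. Split $[2K]$ into two sets $I_1,I_2$ of size $K$. For $0\le i\le\sigma t^2$, let $\nu_i^g$ be the law of $p_J$ when $J$ is a uniformly random subset of $I_g$ of size $i$.

\subsection{No Solution Serves Both Halves}

Since $p_{\{j\}}(S_j)=b-\gamma$, the indicators of the sets $S_j$ with $j\in I_g$ show that
\begin{equation}\label{eq:single}
\opt(\nu_1^g)\le b-\gamma .
\end{equation}
Now let $a$ be the indicator of any set of size $b|\Omega|$. Then $\ip{a,p_{\{j\}}}=b+\theta\,\E_{p_0}[(a-b)\xi_j]$. By Bessel's inequality,
\[
\sum_{j=1}^{2K}\big(b-\ip{a,p_{\{j\}}}\big)^2\le\theta^2b(1-b)=\gamma^2 .
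\]
For $K$ such indicators $a_1,\ldots,a_K$, the Cauchy--Schwarz inequality gives
\[
\sum_{j=1}^{2K}\max_l\big(b-\ip{a_l,p_{\{j\}}}\big)\le\sqrt{2K}\cdot\sqrt{K\gamma^2}.
\]
Dividing by $K$, we obtain
\begin{equation}\label{eq:both}
\opt(\nu_1^1+\nu_1^2)\ge2b-\sqrt2\,\gamma .
\end{equation}

\subsection{Matching the Moments Exactly}

We need two elementary facts. We write $\|\psi\|$ for the sum of the absolute values of the weights of a signed measure $\psi$.

\begin{lemma}\label{lem:interp}
There are numbers $w_1,\ldots,w_t$ with $\sum_j|w_j|\le4/\sigma$ such that $\Phi(1)=\sum_{j=1}^tw_j\Phi(\sigma j^2)$ for every polynomial $\Phi$ of degree at most $t$ with $\Phi(0)=0$.
\end{lemma}

\begin{proof}
Use Lagrange interpolation at $0,\sigma,4\sigma,\ldots,t^2\sigma$. The weight of the node $\sigma j^2$ satisfies
\[
|w_j|=\frac1{\sigma j^2}\prod_{l\in[t]\setminus\{j\}}\frac{\sigma l^2-1}{\sigma|l^2-j^2|}
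\le\frac1{\sigma j^2}\cdot\frac{2\,(t!)^2}{(t-j)!\,(t+j)!}\le\frac2{\sigma j^2}. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:polar}
For every symmetric tensor $A\in(\R^\Omega)^{\otimes R}$ there is a finitely supported signed measure $\psi$ on the probability vectors with $\int p^{\otimes R}d\psi=A$ and $\|\psi\|\le(2e)^R\|A\|_1$. Here $\|\cdot\|_1$ is the entrywise norm.
\end{lemma}

\begin{proof}
By linearity, it suffices to treat the symmetrization of $e_{\omega_1}\otimes\cdots\otimes e_{\omega_R}$. By inclusion and exclusion, this tensor equals
\[
\frac1{R!}\sum_{\emptyset\ne S\subseteq[R]}(-1)^{R-|S|}\,|S|^R\Big(\frac1{|S|}\sum_{l\in S}e_{\omega_l}\Big)^{\otimes R}.
\]
The absolute values of the coefficients sum to at most $2^RR^R/R!\le(2e)^R$.
\end{proof}

Lemma~\ref{lem:polar} can cheaply repair only an exponentially small discrepancy. We use Lemma~\ref{lem:interp} to bring the discrepancy down to that size.

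\begin{lemma}\label{lem:match}
There is a signed measure $\psi$ with $\|\psi\|\le\epsilon/4$ and $\nu_1^1-\nu_1^2\equiv_R\psi$.
\end{lemma}

\begin{proof}
Equip $\Omega^R$ with the measure $p_0^{\otimes R}$, and define
\[
Y_j=\prod_{l=1}^R\big(1+\theta\xi_j(\omega_l)\big)-1,\qquad Y_W=\prod_{j\in W}Y_j .
\]
The $Y_j$ have mean zero and are $2\sigma t^2$-wise independent. Their second moments are $(1+\theta^2)^R-1\le K^{1/20}$. Thus the functions $Y_W$ with $|W|\le\sigma t^2$ are orthogonal, and $\E Y_W^2\le K^{|W|/20}$.

The density of $p_J^{\otimes R}$ is $\prod_{j\in J}(1+Y_j)=\sum_{W\subseteq J}Y_W$. Averaging over $J$, the density of $\int p^{\otimes R}d\nu_i^g$ is
\begin{equation}\label{eq:expand}
\sum_{\kappa=0}^{K}\frac{\binom i\kappa}{\binom K\kappa}\sum_{W\subseteq I_g,\ |W|=\kappa}Y_W .
\end{equation}
The term of order $\kappa$ is a polynomial of degree at most $\kappa$ in $i$, and it vanishes if $\kappa>i$. For $t<\kappa\le i\le\sigma t^2$, its $L^2$ norm is at most
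\[
\Big(\frac iK\Big)^\kappa\Big(\frac{eK}\kappa\Big)^{\kappa/2}K^{\kappa/40}
\le\big(e\sigma^2t^3K^{-19/20}\big)^{\kappa/2}\le K^{-\kappa/40},
\]
where the last step uses \eqref{eq:room}. Since $K^{-1/40}\le1/2$, the terms of order greater than $t$ have total $L^1$ norm at most
\[
K^{-t/40}\le\exp\Big(-\frac{\log K}{10\theta^2}\Big)\le e^{-2R}\le(2e)^{-R}.
\]

Put $\psi_i=\nu_i^1-\nu_i^2$. Truncating \eqref{eq:expand} at order $t$, we have shown that for $0\le i\le\sigma t^2$,
\[
\int p^{\otimes R}d\psi_i=\Phi(i)+A_i,\qquad\|A_i\|_1\le2(2e)^{-R}.
\]
Here $\Phi$ is a tensor-valued polynomial of degree at most $t$, and $\Phi(0)=0$ and $A_1=0$. By Lemma~\ref{lem:interp},
\[
\int p^{\otimes R}\,d\Big(\psi_1-\sum_jw_j\psi_{\sigma j^2}\Big)=-\sum_jw_jA_{\sigma j^2}.
\]
This is a symmetric tensor of entrywise norm at most $(8/\sigma)(2e)^{-R}$. By Lemma~\ref{lem:polar}, it equals $\int p^{\otimes R}d\psi'$ for some $\psi'$ with $\|\psi'\|\le8/\sigma$. Take $\psi=\psi'+\sum_jw_j\psi_{\sigma j^2}$. Then $\psi\equiv_R\psi_1$ and $\|\psi\|\le16/\sigma\le\epsilon/4$.
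\end{proof}

\subsection{Concluding the Lemma}

Let $\psi_+$ and $\psi_-$ be the positive and negative parts of $\psi$. Summing the entries of $\int p^{\otimes R}d\psi$ shows that they have the same mass $\zeta\le\epsilon/4$. The probability measures
\[
\mu_1=\frac{\nu_1^1+\psi_-}{1+\zeta},\qquad\mu_2=\frac{\nu_1^2+\psi_+}{1+\zeta}
\]
satisfy $\mu_1\equiv_R\mu_2$. Adding a nonnegative measure increases every cost by an amount between zero and its mass. Hence \eqref{eq:single} gives $\opt(\mu_g)\le b-\gamma+\zeta\le\beta/2$. Together, \eqref{eq:single} and \eqref{eq:both} give
\[
\gap(\mu_1,\mu_2)\ge\frac{(2-\sqrt2)\gamma-2\zeta}{1+\zeta}\ge8\epsilon .
\]
Thus $\mu_1,\mu_2$ form an $R$-hard pair. \qed

\section{Proof of Theorem~\ref{thm:fixed}}

\subsection{The Upper Bound}

By the multivariate Jackson theorem \citep{newman}, a $1$-Lipschitz function on $[0,1]^K$ can be approximated uniformly within $O_K(1/t)$ by a polynomial of total degree $t$. Apply this to the minimum function, with error $\epsilon/4$ and $t=O_K(1/\epsilon)$, and substitute the quadratic forms $\|x-\Pi_jx\|^2$. It follows that $L(h)$ is within $\epsilon/4$ of a linear combination of the moments of $P$ of order at most $2t$. For fixed $d$, the coefficients are bounded uniformly in $h$. Each of these finitely many moments can be estimated to any accuracy from $2t$ attributes per example. Minimizing the resulting estimate of $L$ gives a successful learner.

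\subsection{The Lower Bound}

Let $\Omega=[K]^2\times\{\pm1\}$ and $b=1/2$. For $g\in\{1,2\}$ and $l\in[K]$, define
\[
f_l^g(i_1,i_2,z)=z\,\big(2\cdot\mathbf 1[i_g=l]-1\big).
\]
These are $2K$ distinct sign functions of mean zero, and $\sum_lf_l^1=\sum_lf_l^2$. For $\theta\in[-1,1]$, let $\lambda_\theta^g$ be the law of $p=p_0(1+\theta f_l^g)$ with $l$ uniform. If $a$ is the indicator of half of $\Omega$, then
\[
\ip{a,p}=\tfrac12+\theta\,\E_{p_0}[af_l^g],\qquad|\E_{p_0}[af_l^g]|\le\tfrac12 .
\]
The expectation equals $-1/2$ only for $a=\mathbf 1[f_l^g=-1]$. So $K$ indicators can attain this value for all functions of one family, but not of both. Hence there is a constant $\gamma_K\in(0,1]$ such that $\gap(\lambda_\theta^1,\lambda_\theta^2)=\gamma_K\theta$ for all $\theta\in(0,1]$.

Fix $R\ge1$ and put $\psi_\theta=\lambda_\theta^1-\lambda_\theta^2$. The constant and linear terms in $\theta$ cancel, so $\int p^{\otimes R}d\psi_\theta=\theta^2\Phi(\theta)$ for a tensor-valued polynomial $\Phi$ of degree at most $R$.

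Let $\alpha=1/(4R)$ and $\theta_0=\alpha\gamma_K/8$. Suppose that a real polynomial $\phi$ of degree at most $R$ is bounded by one on $\{\alpha\le|\theta|\le1\}$. Bernstein's inequality on $[-1,1]$ states that $|\phi'(\theta)|\le R\|\phi\|_\infty/\sqrt{1-\theta^2}$. It gives $\|\phi\|_\infty\le1+\|\phi\|_\infty/2$, and hence $|\phi(\theta_0)|\le2$. By finite-dimensional duality, there are finitely many points $\theta_j$ with $\alpha\le|\theta_j|\le1$, and weights with $\sum_j|w_j|\le2$, such that $\phi(\theta_0)=\sum_jw_j\phi(\theta_j)$ for all $\phi$ of degree at most $R$. Therefore
\[
\psi_{\theta_0}\equiv_R\sum_jw_j(\theta_0/\theta_j)^2\,\psi_{\theta_j}.
\]

Rearranging gives $\lambda_{\theta_0}^1+\pi_1\equiv_R\lambda_{\theta_0}^2+\pi_2$, where each $\pi_g$ is a nonnegative measure of mass $\zeta=\sum_j|w_j|(\theta_0/\theta_j)^2\le1$. On indicators of halves of $\Omega$, the cost under $\pi_g$ differs from $\zeta/2$ by at most
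\[
\sum_j|w_j|\,\frac{\theta_0^2}{2|\theta_j|}\le\frac{\theta_0^2}\alpha .
\]
After division by $1+\zeta$, the two measures therefore have gap at least
\[
\frac{\gamma_K\theta_0-4\theta_0^2/\alpha}2=\frac{\gamma_K^2}{128R}.
\]
Their optimal costs are at most $1/2$, since the constant vector $1/2$ is feasible. For $\beta=1$ and small $\epsilon$, they form an $R$-hard pair with $R=\lfloor\gamma_K^2/(1024\epsilon)\rfloor$. Lemma~\ref{lem:reduction} completes the proof. \qed

\section{Logarithmically Many Attributes Are Needed for Lines}\label{app:lines}

The following extends the planar example of \citet{gonen} from a repetition code to a general linear code.

\begin{proposition}
There is a universal $c>0$ with the following property. Let $B=\lfloor\log_2K\rfloor$, $d=16B$ and $k=1$. Every active learner with $r\le cB$ has expected loss greater than $1/2$ on some distribution with $L^\star=0$.
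\end{proposition}

\begin{proof}
Choose $c$ such that $\sum_{1\le i\le cB}\binom{16B}i<2^B$ for all $B\ge1$. A union bound over a random matrix then gives $A\in\mathbb F_2^{d\times B}$ in which any $\lfloor cB\rfloor$ rows are linearly independent. For $z\in\mathbb F_2^d$, let $P_z$ be the law of $d^{-1/2}(-1)^{Ay+z}$, with $y$ uniform in $\mathbb F_2^B$. This distribution has at most $K$ support points, so $L^\star=0$. Its marginals on $r$ attributes do not depend on $z$, so neither does the law of the learner's output.

For uniform $z$, the vector $x$ is uniform on $\{\pm d^{-1/2}\}^d$. It satisfies $\E\exp(d\ip{u,x}^2/4)\le\sqrt2$ for every unit vector $u$. For any $K$ unit vectors, Jensen's inequality now gives
\[
\E\max_j\ip{u_j,x}^2\le4\log(\sqrt2K)/d<1/2 .
\]
The expected loss, averaged over $z$, is therefore greater than $1/2$.
\end{proof}

\end{document}
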